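# Nearly Necessary Conditions for Robust Stability of Smooth Neural Network Control Systems with Interval Matrix Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability certificates for neural network controllers usually replace each neuron by a sector, and they can miss most of the region of attraction of a wide network. This paper gives a linear matrix inequality (LMI) for plants with interval matrix uncertainties that contains the relaxed conditions of Zhang and Xu. For analytic activations such as tanh, it is also necessary up to explicit factors. Suppose that a quadratic norm contracts at rate $\rho$ along the actual closed loop on the unit ball, for intervals enlarged by $\pi/2$, and that the pre-activations vary there by at most $\nu$. For fixed depth $\ell$ and fixed $\kappa>0$, the LMI then certifies the largest level set of that norm in the ball, scaled by a factor of order at least $(1-\rho)/(n^{1/2+\kappa}(\nu\log M)^\ell)$. Here $n$ is the state dimension, and $M$ bounds the plant dimensions, the absolute row sums of the weights, and the conditioning of the problem. The size of the LMI is polynomial in $M$ and the number of neurons. In contrast, certificates that use only sector and slope bounds can lose a power of the width. For bias-free tanh networks, $1-\rho$ improves to $\sqrt{1-\rho}$, and this exponent is optimal unless P = NP.

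## I. Introduction

A neural network in a feedback loop is hard to certify, especially when the plant is uncertain. The most common efficient approach to such Neural Network Control Systems (NNCSs) describes the activations by Quadratic Constraints (QCs) and searches for a quadratic Lyapunov function by solving a Linear Matrix Inequality (LMI) [2], [3]. Later work added dynamic multipliers [4], reduced the dependence of the LMI on depth [5], and tightened the QCs [6].

Zhang and Xu [1] treated plants with interval matrix uncertainties. They gave a condition with exponentially many constraints, (LMI-Vertex), and three equivalent relaxations, (LMI-I)–(LMI-III), which extend the linear results [7]–[9]. Their main theorem states that each relaxation certifies robust stability and an ellipsoid inside the robust Region Of Attraction (ROA). It draws no conclusion from infeasibility.

Tightness guarantees are known for parts of this problem. For linear systems, the relaxation of the intervals loses at most a factor $\pi/2$ [7]. For networks with one hidden layer, semidefinite Lipschitz bounds are within a constant of the bound obtained by letting the slopes of the neurons vary independently [10]. Neither result accounts for the loss caused by replacing the actual network with sectors or slopes. Taylor expansions [11], [12] and polynomial optimization [13] can reduce this loss. To our knowledge, however, no polynomial-size condition has come with a guarantee of the kind proved here, relative to the actual network.

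This paper makes three contributions.

1. Theorem 1 gives a new condition, (LMI-T), which adds QCs on the tensor powers of the state. It certifies every ellipsoid certified by (LMI-I)–(LMI-III).
2. Theorem 2, the main result, is a converse for analytic activations with bounded pre-activations. The intervals lose a factor $\pi/2$. For fixed depth and polynomially bounded weights, the radius loses only a polylogarithmic factor in the width, besides factors depending on the state dimension, the pre-activation bound and the contraction rate. Proposition 2 shows that a loss in the contraction rate is unavoidable unless P = NP.
3. Proposition 3 gives scalar systems with $4N$ neurons for which (LMI-T) certifies radius $1/4$. The conditions of [1] certify less than $9N^{-1/2}$, and every certificate based only on sector and slope bounds certifies less than $13N^{-1/4}$.

The proofs use the Gaussian argument of [7], the two-constants theorem [14], and a weighted form of a standard comparison of tensor norms [15]. Truncating a holomorphic function at logarithmic degree is an idea familiar from Barvinok's work [16].

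Section II states the problem, Section III derives the new condition, and Section IV proves the converse. Section V presents the example, and Section VI concludes.

*Notation:* We write $[\![n]\!]=\{1,\dots,n\}$. The Euclidean and spectral norms are $\|\cdot\|$, and $\|W\|_\infty$ is the largest absolute row sum of $W$. For $P\succ0$, let $\|x\|_P^2=x^\top Px$ and $\mathcal E(P)=\{x:\|x\|_P\le1\}$. Absolute values of matrices, and inequalities written with $\le$, are entrywise. Tensors of order $j$ are vectors in $\mathbb R^{n^j}$. For $H\in\mathbb S^n$, let
$$H^{[j]}=\sum_{l=1}^j I^{\otimes(l-1)}\otimes H\otimes I^{\otimes(j-l)}.$$
A function is holomorphic on a closed disc if it is holomorphic on a neighborhood of that disc.

## II. Preliminary

### A. Problem statement

Consider
$$x(t+1)=Ax(t)+B\mathcal N(x(t)),\qquad \Theta=[A\;\;B]\in\mathcal B(1),\tag{1}$$
where $x\in\mathbb R^n$ and $\mathcal B(s)=\{\Theta:|\Theta-\Theta_0|\le sD\}$ for a given nonnegative $D\in\mathbb R^{n\times(n+m)}$. The controller $\mathcal N:\mathbb R^n\to\mathbb R^m$ has $\ell$ hidden layers and $n_\phi$ neurons:
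$$v^1=W^1x+b^1,\qquad v^{k+1}=W^{k+1}\varphi(v^k)+b^{k+1}\quad(k\in[\![\ell]\!]),\qquad \mathcal N=v^{\ell+1}.$$
We assume $\mathcal N(0)=0$ and put $\tilde v^k(x)=v^k(x)-v^k(0)$. The vector $\tilde w$ stacks the increments $\varphi(v^k(x))-\varphi(v^k(0))$ of the hidden layers. Thus $\mathcal N(x)=N_{uw}\tilde w$ for a constant matrix $N_{uw}$. Write
$$\xi_0=(x,\tilde w),\qquad R=\operatorname{diag}(I_n,N_{uw}),\qquad z=R\xi_0=(x,\mathcal N(x)).$$

The problem is the following: *find an LMI of polynomial size that certifies a robust ROA of (1), and bound its conservativeness relative to the actual closed loop.*

### B. Sector-based conditions

Suppose that the neurons obey local sectors $[\alpha_i,\beta_i]$ on the set $\{x:|W^1_ix|\le\bar v_i\ \forall i\}$, where $W_i^1$ is row $i$ of $W^1$. For $\lambda\ge0$, the matrix $X(\lambda)$ of [1], [3] satisfies
$$\xi_0^\top X(\lambda)\xi_0=2\sum_i\lambda_i(\beta_i\tilde v_i-\tilde w_i)(\tilde w_i-\alpha_i\tilde v_i)\ge0$$
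on this set. The set contains $\mathcal E(P)$ if
$$\begin{bmatrix}\bar v_i^2&W_i^1\\ *&P\end{bmatrix}\succeq0\quad\text{for all }i.\tag{2}$$
With an auxiliary vector $p\in\mathbb R^n$, define the quadratic form
$$Z_\Theta=\xi_0^\top X(\lambda)\xi_0-x^\top Px+2p^\top P\Theta z-p^\top Pp.$$
(LMI-Vertex) requires (2) and negative definiteness of $Z_\Theta$ at every vertex of $\mathcal B(1)$.

The conditions (LMI-I)–(LMI-III) are feasible for the same pairs $(P,\lambda)$ [1, Sec. IV]. By a Schur complement, (LMI-I) yields (2) and numbers $\tilde\gamma_{ik}>0$ for which
$$Z_{\Theta_0}+\sum_{i,k}\Big(\tilde\gamma_{ik}\tilde D_{ik}^2\xi_{0,k}^2+\frac{(Pp)_i^2}{\tilde\gamma_{ik}}\Big),\qquad \tilde D=D|R|,\tag{3}$$
is negative definite in $(\xi_0,p)$.

## III. Stability of uncertain NNCSs with tensor constraints

Sectors do not see cancellations between neurons. The Taylor coefficients of the network do, and we now build QCs from them.

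**Assumption 1.** Around each equilibrium pre-activation $v_*=v_i^k(0)$, $k\le\ell$, the activation $\varphi$ extends holomorphically to the complex disc $|v-v_*|\le1$. On that disc, $|\varphi(v)-\varphi(v_*)|\le c_\varphi$.

For tanh one can take $c_\varphi=3$, whatever the biases. The sigmoid, softplus and GELU also satisfy the assumption, whereas ReLU at its kink does not. Put
$$\mu=\max\Big\{1,\ c_\varphi\max_{2\le k\le\ell+1}\|W^k\|_\infty\Big\}.$$
Near the origin, write $\tilde v_i^k(x)=\sum_{j\ge1}\langle T^k_{i,j},x^{\otimes j}\rangle$ with symmetric tensors $T^k_{i,j}$. Let $C_j$ have rows $(T^{\ell+1}_{i,j})^\top$, so that $C_1$ is the Jacobian of $\mathcal N$ at $0$.

Fix a radius $\theta>0$, a ratio $q\ge2$ and a degree $K\ge2$. Set $s_k=\theta q^{\ell+1-k}$ and $\varepsilon=\sqrt m\,\mu q^{-K}/\theta$. The *radius test* is the numerical check
$$\sum_{j=1}^K\|T_{i,j}^k\|\,s_k^j+\mu q^{-K}\le1\qquad\text{for every neuron }i\text{ of every layer }k\le\ell.\tag{4}$$
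It needs no prior bounds on the pre-activations.

Introduce $\xi=(\xi_0,y_2,\dots,y_K)$ with $y_j\in\mathbb R^{n^j}$, and the linear function
$$r=N_{uw}\tilde w-C_1x-\sum_{j=2}^KC_jy_j.\tag{5}$$
For $H\succeq0$, $\tau\ge0$ and $\omega_j=1/(j(2\theta^2)^{j-1})$, define
$$Y(H,\tau)=x^\top Hx-\sum_{j=2}^K\omega_j\,y_j^\top H^{[j]}y_j+\tau\big(\varepsilon^2\|x\|^2-\|r\|^2\big).$$

**Proposition 1.** Let Assumption 1 and (4) hold. If $\|x\|\le\theta$, $\tilde w=\tilde w(x)$ and $y_j=x^{\otimes j}$, then $Y(H,\tau)\ge0$.

*Proof.* Fix a real unit vector $u$. We show by induction that, for $k\le\ell$, each $\tilde v_i^k(tu)$ extends holomorphically to $|t|\le s_k$ with modulus at most one.

For $k=1$ the function is linear, and (4) gives the claim. If the claim holds for $k$, Assumption 1 makes $\tilde v_i^{k+1}(tu)$ holomorphic on $|t|\le s_k$ with modulus at most $\mu$. Its $j$-th Taylor coefficient is therefore bounded by both $\mu s_k^{-j}$ and $\|T_{i,j}^{k+1}\|$. On $|t|\le s_k/q$, the terms with $j>K$ contribute at most $\mu q^{-K}$. Thus (4) gives the claim for $k+1\le\ell$.

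At the output layer, the same Cauchy estimate gives, for $\|x\|\le\theta$,
$$|r_i|\le2\mu\Big(\frac{\|x\|}{\theta q}\Big)^{K+1}\le\frac{\mu q^{-K}}{\theta}\|x\|.$$
Hence $\|r\|\le\varepsilon\|x\|$. Finally, $y_j^\top H^{[j]}y_j=j\|x\|^{2j-2}x^\top Hx$, so $\omega_jy_j^\top H^{[j]}y_j\le2^{1-j}x^\top Hx$. Summing over $j\ge2$ completes the proof. ∎

Let $\mathsf Z$ be the symmetric matrix of the form $Z_{\Theta_0}+Y(H,\tau)+\delta\|x\|^2$ in the variable $\zeta=(\xi,p)$. Define $a_j$ by $a_j^\top\zeta=z_j$. Let $U$ have columns $U_{ij}$, for $i\in[\![n]\!]$ and $j\in[\![n+m]\!]$, given by $U_{ij}^\top\zeta=(Pp)_i$.

> **(LMI-T)** Find $P\succ0$, $\lambda\ge0$, $H\succeq0$, $\tau\ge0$, $\delta>0$ and $\gamma_{ij}>0$ such that
> $$\begin{bmatrix}\mathsf Z+\sum_{i,j}\gamma_{ij}D_{ij}^2a_ja_j^\top&U\\ *&-\operatorname{diag}(\gamma_{ij})\end{bmatrix}\preceq0.\tag{6}$$
> Unless $\lambda$ is fixed to zero, require (2). Unless $H$ and $\tau$ are fixed to zero, require Assumption 1, (4) and $P\succeq\theta^{-2}I$.

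By a Schur complement, (6) says that
$$Z_{\Theta_0}+Y(H,\tau)+\delta\|x\|^2+\sum_{i,j}\Big(\gamma_{ij}D_{ij}^2z_j^2+\frac{(Pp)_i^2}{\gamma_{ij}}\Big)\le0\quad\text{for all }\zeta.\tag{7}$$

**Theorem 1.**

(i) If (LMI-T) is feasible, then $\mathcal E(P)$ is invariant for (1), and all trajectories starting in it converge to zero at a uniform exponential rate. This holds even if $\Theta\in\mathcal B(1)$ varies with time.

(ii) If one of (LMI-I)–(LMI-III) is feasible with $(P,\lambda)$, then (LMI-T) is feasible with the same $(P,\lambda)$ and with $H=0$, $\tau=0$.

*Proof.* (i) For $\Theta\in\mathcal B(1)$, the sum in (7) is at least $2p^\top P(\Theta-\Theta_0)z$. Take $x\in\mathcal E(P)$, the actual values of $\tilde w$ and $y_j$, and $p=\Theta z$. Both QCs are nonnegative, so
$$\|\Theta z\|_P^2\le\|x\|_P^2-\delta\|x\|^2.$$
Both conclusions follow.

(ii) Fix $i$ and put $c_{jk}=D_{ij}|R_{jk}|/\tilde D_{ik}$, with $c_{jk}=0$ if $\tilde D_{ik}=0$. Then $\sum_jc_{jk}\le1$ and $D_{ij}|z_j|\le\sum_kc_{jk}\tilde D_{ik}|\xi_{0,k}|$. For $h>0$, set $1/\gamma_{ij}=h+\sum_kc_{jk}/\tilde\gamma_{ik}$. The Cauchy–Schwarz inequality gives
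$$\sum_j\gamma_{ij}D_{ij}^2z_j^2\le\sum_k\tilde\gamma_{ik}\tilde D_{ik}^2\xi_{0,k}^2,\qquad \sum_j\frac1{\gamma_{ij}}\le(n+m)h+\sum_k\frac1{\tilde\gamma_{ik}}.$$
Since (3) is negative definite, (7) holds for small $h$ and $\delta$. ∎

## IV. Nearly necessary stability conditions

The hypotheses of the converse concern the actual network, with no sectors involved. The state is scaled so that the region of interest is the unit ball.

**Theorem 2.** Let Assumption 1 hold. Suppose that there are $P_*\succeq I$, $\rho\in[0,1)$, $G\ge1$ and $\nu\ge1$ such that, for all $[A\;\;B]\in\mathcal B(\pi/2)$:

- (a) $\|(A+BC_1)x\|_{P_*}\le\rho\|x\|_{P_*}$ for all $x$;
- (b) $\|Ax+B\mathcal N(x)\|_{P_*}\le G\|x\|_{P_*}$ for $\|x\|\le1$;
- (c) $|\tilde v_i^k(x)|\le\nu$ for $\|x\|\le1$ and all hidden neurons.

Let $M\ge3$ be an upper bound on $n$, $m$, $\mu$, $\nu$, $G$, $1/(1-\rho)$, the condition number of $P_*$, and $\|B\|$ over $\mathcal B(\pi/2)$. Let $\iota=1/2$ if $C_2=0$, and $\iota=1$ otherwise. For $q\ge2$, define
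$$\theta_*=\frac{\min\{((1-\rho)/G)^\iota,\ q^{-\ell}\}}{1500\,\ell\sqrt n\,(4\nu\ln M)^\ell}.\tag{8}$$
If $0<\theta\le\theta_*$, $K\ge2$ and $q^K\ge4M^4/\theta$, then (4) holds and (LMI-T) is feasible with $\lambda=0$ and $P=\theta^{-2}P_*$. In particular, it certifies $\theta\,\mathcal E(P_*)$.

If the actual closed loop satisfies $\|Ax+B\mathcal N(x)\|_{P_*}\le\rho\|x\|_{P_*}$ on the unit ball, then (b) holds with $G=1$, and (a) follows by differentiation at zero. Bias-free tanh networks are odd, so they have $C_2=0$.

*Proof.* Put
$$\Lambda=4\nu\ln M\le M^3,\qquad \sigma=\frac1{3\ell\Lambda^\ell},\qquad \eta=\frac{1-\rho}4.$$
The proof has five steps. The first two turn bounds on the real ball into bounds on Taylor coefficients. The third verifies (4), and the last two construct the multipliers.

**i) Complex extension.** Fix a real unit vector $u$ and let $R_k=\Lambda^{1-k}/\nu\le1$. We claim that, for $k\le\ell$, each $\tilde v_i^k(tu)$ is holomorphic on $|t|\le R_k$ with modulus at most one.

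For $k=1$, this follows from linearity and (c). Suppose that it holds for some $k<\ell$. Then $\tilde v_i^{k+1}(tu)$ is holomorphic on $|t|\le R_k$ with modulus at most $\mu\le M$. On the real diameter, its modulus is at most $\nu$. Lemma 1 in the Appendix bounds it by $2\nu$ on $|t|\le R_k/(2\ln M)$. It vanishes at zero, so the Schwarz lemma bounds it by $\Lambda|t|/R_k$ there. This is at most one on $|t|\le R_{k+1}$, which proves the claim.

Consequently, each $\mathcal N_i(tu)$ is holomorphic on $|t|\le R_\ell$ with modulus at most $\mu$.

**ii) Coefficients of the closed loop.** Fix $[A\;\;B]\in\mathcal B(\pi/2)$ and a vector $a$ with $a^\top P_*^{-1}a\le1$. Define
$$f(t)=\frac{a^\top B\,(\mathcal N(tu)-tC_1u)}{t}.$$
By (a) and (b), $|f(t)|\le2G\|u\|_{P_*}$ for real $|t|\le R_\ell$. On the complex disc, the maximum principle gives $|\mathcal N_i(tu)/t|\le\mu/R_\ell$, including at $t=0$. Therefore
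$$\frac{|f(t)|}{2G\|u\|_{P_*}}\le\sqrt{\operatorname{cond}(P_*)}\;\|B\|\,\frac{\sqrt m\,\mu}{R_\ell}\le M^3\Lambda^\ell\le M^{6\ell}.$$
Since $R_\ell/(12\ell\ln M)=\sigma$, Lemma 1 gives $|f(t)|\le4G\|u\|_{P_*}$ on $|t|\le\sigma$.

For $j\ge2$, let $F_j=C_j^\top B^\top a$, which is a symmetric tensor. Cauchy's estimate and homogeneity give
$$|\langle F_j,x^{\otimes j}\rangle|\le4G\sigma^{1-j}\|x\|^{j-1}\|x\|_{P_*}\qquad(x\in\mathbb R^n).$$
With $\chi=2e^2n\theta^2/\sigma^2$, Lemma 2 now yields
$$\omega_j^{-1}F_j^\top(P_*^{[j]})^{-1}F_j\le16e^2G^2j^2\chi^{j-1}.$$

By (8), $\chi\le6\cdot10^{-5}((1-\rho)/G)^{2\iota}$. Moreover, $\sum_{j\ge2}j^2\chi^{j-1}\le5\chi$ and $\sum_{j\ge3}j^2\chi^{j-1}\le10\chi^2$. The second sum applies when $C_2=0$. In both cases,
$$\sum_{j=2}^K\omega_j^{-1}F_j^\top(P_*^{[j]})^{-1}F_j\le\eta^2.$$
Apply the Cauchy–Schwarz inequality and maximize over $a$. For *arbitrary* vectors $y_j$, we obtain
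$$\Big\|B\sum_{j=2}^KC_jy_j\Big\|_{P_*}\le\eta\,S(y),\qquad S(y)^2=\sum_{j=2}^K\omega_jy_j^\top P_*^{[j]}y_j.\tag{9}$$

**iii) The radius test.** For $k\le\ell$ we have $R_k\ge\sigma$, so step i) gives $|\langle T_{i,j}^k,x^{\otimes j}\rangle|\le\sigma^{-j}\|x\|^j$. By Lemma 2, $\|T_{i,j}^k\|\le(e\sqrt n/\sigma)^j$. By (8),
$$\frac{e\sqrt n\,s_k}{\sigma}\le\frac{e\sqrt n\,\theta q^\ell}{\sigma}\le\frac e{500}.$$
The sum in (4) is thus below $1/2$. Also $\mu q^{-K}\le1/2$, so (4) holds.

**iv) The lifted inequality.** Treat $x$, $y$ and $r$ as independent variables, and put $z=(x,\,C_1x+\sum_{j=2}^KC_jy_j+r)$. Let $d$ be the smallest eigenvalue of $P_*$. The choice of $K$ gives
$$\sqrt{\operatorname{cond}(P_*)}\,\|B\|\,\varepsilon\le\frac{M^3q^{-K}}\theta\le\frac1{4M}\le\eta.$$
Together with (a) and (9), this shows that every $\Theta\in\mathcal B(\pi/2)$ satisfies
$$\|\Theta z\|_{P_*}\le\rho\|x\|_{P_*}+\eta S(y)+\eta\frac{\sqrt d}{\varepsilon}\|r\|.\tag{10}$$
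Choose $H=\eta P_*$ and $\tau=\eta d/\varepsilon^2$. Since $\rho+2\eta=1-2\eta$, the Cauchy–Schwarz inequality gives
$$\|\Theta z\|_{P_*}^2\le(1-2\eta)\big(\rho\|x\|_{P_*}^2+\eta S(y)^2+\tau\|r\|^2\big).$$
In addition, $Y(H,\tau)\le2\eta\|x\|_{P_*}^2-\eta S(y)^2-\tau\|r\|^2$. Hence
$$\|\Theta z\|_{P_*}^2-\|x\|_{P_*}^2+Y(H,\tau)\le-2\eta\big(\|x\|_{P_*}^2+\eta S(y)^2+\tau\|r\|^2\big).$$

**v) The interval multipliers.** Take $P=P_*$ and $\lambda=0$. We have
$$2p^\top P\Theta z-p^\top Pp=\|\Theta z\|_P^2-\|p-\Theta z\|_P^2.$$
By step iv), $Z_\Theta+Y$ is therefore negative definite in $(x,y,r,p)$ for each $\Theta\in\mathcal B(\pi/2)$. Maximizing over $\Theta$ gives
$$Z_{\Theta_0}+Y+\pi\sum_{i,j}D_{ij}|z_j|\,|(Pp)_i|<0\qquad\text{for }(x,y,r,p)\ne0.$$
Lemma 3 provides $\gamma_{ij}>0$, and then a small $\delta>0$, for which the left side of (7) is negative definite in these variables. Substituting (5) for $r$ proves (7).

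Finally, multiply $P,H,\tau,\delta$ and all $\gamma_{ij}$ by $\theta^{-2}$. This preserves (7) and gives $P\succeq\theta^{-2}I$. ∎

**Corollary 1.** Under the hypotheses of Theorem 2, let $0<\kappa\le1$ and $q=2n^{\kappa/\ell}$. For some $c_\ell>0$ depending only on $\ell$, (LMI-T) certifies $\theta\mathcal E(P_*)$ with
$$\theta\ge c_\ell\,\frac{((1-\rho)/G)^\iota}{n^{1/2+\kappa}(\nu\ln M)^\ell}.$$
The matrix in (6) has order $n_\phi+M^{O(\ell^2/\kappa)}$. Given the Taylor coefficients of $\varphi$, the data in (4) and (6) can be computed with a number of arithmetic operations polynomial in this order.

*Proof.* Take $\theta\in[\theta_*/2,\theta_*]$ and the smallest admissible $K$. The bound on $\theta$ follows from (8). Since $1/\theta\le M^{O(\ell)}q^\ell$, we have $K=O(\ell+\ell\log_qM)$. Since $\log_qn\le\ell/\kappa$ and $n\le M$, it follows that $Kn^K=M^{O(\ell^2/\kappa)}$. The tensors are obtained layer by layer, by adding and multiplying power series truncated at degree $K$. ∎

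**Remark 1.** The user does not need $P_*$, $\rho$, $G$ or $\nu$. Given $M$, it suffices to try $O(\ell\log M)$ dyadic values of $\theta$, minimizing $\operatorname{trace}(P)$ for each. If the weights are bounded by a polynomial in the width, so is $\mu$. The width then affects (8) only through a logarithm.

**Remark 2.** If $Z_\Theta+Y+\delta\|x\|^2\le0$ is imposed at all vertices in place of (6), Lemma 3 is not needed and $\pi/2$ becomes $1$.

**Remark 3.** For a known plant ($D=0$), no quadratic Lyapunov function need be assumed. Suppose that the actual trajectories from the unit ball satisfy $\|x(t)\|\le C\rho_0^t\|x(0)\|$, where $C\ge1$ and $\rho_0<1$. Then $F=A+BC_1$ satisfies $\|F^t\|\le C\rho_0^t$. Put $c=C^2/(1-\rho_0^2)$ and $P_*=\sum_{t\ge0}(F^t)^\top F^t$. Then $I\preceq P_*\preceq cI$, and (a) and (b) hold with $\rho=1-1/(2c)$ and $G=c$.

The next result shows that the exponent $\iota=1/2$ cannot be lowered. Its reduction follows the use of quartic gradient systems in [17].

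**Proposition 2.** Fix $\kappa\in(0,1/2)$ and $C>0$. Consider rational instances with $D=0$ and a bias-free tanh network with one hidden layer, given together with $\rho$ and $M$. Unless P = NP, no algorithm running in time polynomial in $M$ and the input length returns a radius $\varrho$ with both of the following properties.

1. Every trajectory with $\|x(0)\|\le\varrho$ stays in the unit ball and converges to zero.
2. Whenever the hypotheses of Theorem 2 hold with $P_*=I$ and $G=\nu=1$, we have $\varrho\ge(1-\rho)^{1/2-\kappa}/(n\ln M)^C$.

*Proof.* Take a graph with $n$ vertices, edge set $E$ and clique number $\omega$, and an integer $1\le k<n$. The Motzkin–Straus theorem [18] states that
$$\max_{\|x\|=1}\ 2\sum_{\{i,j\}\in E}x_i^2x_j^2=1-\frac1\omega.$$
Put $a=1/(2n^2)$ and
$$g(x)=2\sum_{\{i,j\}\in E}x_i^2x_j^2-\Big(1-\frac1{2k}-\frac1{2(k+1)}\Big)\|x\|^4.$$
If $\omega\le k$, then $g(x)\le-a\|x\|^4$. Otherwise $g(u)\ge a$ for some unit vector $u$. Since $|g(x)|\le\|x\|^4$, polarization gives an absolute integer $c_1\ge2$ with $\|\nabla g\|\le c_1\|x\|^3$ and $\|\nabla^2g\|\le c_1\|x\|^2$.

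Let $s=a/c_1^2$ and $\eta=n^{-t}$, where $t>(C+2)/\kappa$ is a fixed integer. Set $\Phi_0=sg-\eta\|x\|^2$. The identity
$$12x_i^2x_j^2=(x_i+x_j)^4+(x_i-x_j)^4-2x_i^4-2x_j^4$$
expresses $g$ through $O(n^2)$ fourth powers $L(x)^4$ of linear forms. Replace each of them by
$$12h^{-4}\big(h^2L^2/2-\ln\cosh(hL)\big),$$
whose Hessian differs from that of $L^4$ by $O(h^2)$ on the unit ball. For a suitable $h=1/\operatorname{poly}(n)$, the resulting function $\Phi$ satisfies $\Phi(0)=0$, $\nabla\Phi(0)=0$ and $\|\nabla^2(\Phi-\Phi_0)\|\le\eta$ there.

The system $x^+=x+\nabla\Phi(x)$ has the form (1), with $B=I$, a bias-free tanh layer and $\nu=1$. Take $\rho=1-\eta$; then $M$ can be chosen polynomial in $n$. We may assume that $n$ is large.

If $\omega\le k$, then on the unit ball
$$\|(1-2\eta)x+s\nabla g\|^2\le(1-2\eta)^2\|x\|^2+(s^2c_1^2-4sa)\|x\|^4\le(1-2\eta)^2\|x\|^2.$$
Hence $\|x^+\|\le(1-\eta)\|x\|$, and property 2 applies.

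If $\omega>k$, let $\varrho_0=\sqrt{2\eta/(sa)}=O(n^2\sqrt\eta)$. Then
$$\Phi(\varrho_0u)\ge sa\varrho_0^4-\tfrac32\eta\varrho_0^2>0.$$
Since $\|\nabla^2\Phi\|\le1$ on the unit ball, $\Phi$ does not decrease along trajectories that stay there. Property 1 therefore forces $\varrho<\varrho_0$.

By the choice of $t$, the bound in property 2 exceeds $\varrho_0$ for large $n$. The algorithm would thus decide the clique problem. ∎

## V. An analytical example

Let $n=m=1$, $A=0$, $B=1$ and $D=0$. For a perfect square $N\ge13^4$ and $h=N^{-1/2}$, take
$$\mathcal N(x)=\frac N8\Big(\tanh((1+h)x)-2\tanh x+\tanh((1-h)x)\Big).$$
This is a network with $4N$ neurons, input weights in $[1/2,3/2]$ and output weights $\pm1/8$. Since $|\tanh''|\le1$ on $\mathbb R$, we have $|\mathcal N(x)|\le|x|/8$ on $[-1,1]$. The true ROA therefore contains $[-1,1]$.

Call a certificate *slope-based* if its conclusion remains valid whenever tanh is replaced, in all neurons, by a common odd function obeying the same local sector and slope bounds. This covers static and Zames–Falb multipliers [4], including those that exploit repetition of the activation.

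**Proposition 3.** For this system:

(i) neither (LMI-Vertex) nor (LMI-I)–(LMI-III) can certify the point $9N^{-1/2}$;

(ii) no slope-based certificate can certify the point $13N^{-1/4}$;

(iii) (LMI-T) certifies $[-1/4,1/4]$ with $K=\lceil\log_2(24N)\rceil$.

*Proof.* Suppose that a point $\varrho\in(0,1]$ is certified. The bounds for each neuron must then be valid on $[0,\varrho/2]$. Since $\tanh'(0)=1$ and $\tanh(v)/v\le1-v^2/5$ on $(0,1]$, every sector and slope interval contains $[1-\varrho^2/20,\,1]$.

(i) Let $\varrho=9N^{-1/2}$. Give slope $1$ to the neurons with positive output weight, and slope $1-\varrho^2/20$ to the others. The resulting linear system satisfies the QCs. Its gain is $N\varrho^2/80>1$, which contradicts the LMI.

(ii) Let $\varrho=13N^{-1/4}$ and $a=8h\le\varrho^2/20$. Replace tanh by the continuous odd function with slope $1-a$ on $[0,\varrho]$ and slope $1$ beyond. The modified controller takes the value $Nah\varrho/8=\varrho$ at $\varrho$. Thus $\varrho$ is an equilibrium and cannot be certified.

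(iii) Take $\theta=1/4$ and $q=2$. Here $\mu=3N/2$, so $\varepsilon\le1/4$. The left side of (4) is at most $3/4+1/16$.

For complex $|v|\le3/4$, we have $|\tanh''v|\le\tan''(3/4)<3.5$. Hence $|\mathcal N(t)|\le3.5/32<1/9$ for complex $|t|\le1/2$. It follows that $|C_j|\le2^j/9$, while $C_1=0$. With $P_*=1$, we have $S(y)^2=\sum_j8^{j-1}y_j^2$ and
$$\sum_{j\ge2}\frac{C_j^2}{8^{j-1}}\le\frac4{81}<\frac1{16}.$$
Thus (10) holds with $\rho=0$ and $\eta=1/4$. The rest of the proof of Theorem 2 gives feasibility with $P=16$. ∎

## VI. Conclusion

This paper extended the robust stability conditions of [1] by quadratic constraints on tensor powers of the state. For analytic activations with bounded pre-activations, the resulting LMI is necessary up to a factor $\pi/2$ in the uncertainty and the factor (8) in the radius. For fixed depth and polynomially bounded data, it has polynomial size and loses only a polylogarithmic factor in the width, whereas slope-based certificates can lose a power of the width.

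The guarantee is a worst-case one. Its constants are not optimized, and no numerical performance is claimed. Whether the factors $\sqrt n$ and $(\ln M)^\ell$ are necessary remains open.

## Appendix

**Lemma 1** (two-constants estimate [14]). Let $f$ be holomorphic on $|t|\le R$, with $|f|\le L$ there and $|f|\le1$ on $[-R,R]$, where $L\ge e$. Then $|f(t)|\le2$ for $|t|\le R/(2\ln L)$.

*Proof.* On the upper half-disc, the function
$$h(t)=\frac2\pi\arg\frac{R+t}{R-t}$$
is harmonic and bounded. It equals $0$ on the diameter and $1$ on the arc. The maximum principle for subharmonic functions, which allows the two exceptional corner points, gives $\ln|f|\le h\ln L$. Also $h(t)\le\frac4\pi\arctan(|t|/R)\le4|t|/(\pi R)$. The lower half-disc is symmetric, and $e^{2/\pi}<2$. ∎

**Lemma 2.** Let $P\succ0$, and let $F$ be a symmetric tensor of order $j$ such that $|\langle F,x^{\otimes j}\rangle|\le c\|x\|^{j-1}\|x\|_P$ on $\mathbb R^n$. If $j\ge2$, then
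$$F^\top(P^{[j]})^{-1}F\le j\,e^{2j}n^{j-1}c^2.$$
If $P=I$ and $j\ge1$, then $\|F\|\le e^jn^{(j-1)/2}c$.

*Proof.* Work in an orthonormal eigenbasis $g_1,\dots,g_n$ of $P$, with eigenvalues $d_1\ge\dots\ge d_n$. For independent uniform signs $\epsilon_l$, polarization gives
$$F(u_1,\dots,u_j)=\frac1{j!}\,\mathbb E\Big[\epsilon_1\cdots\epsilon_j\Big\langle F,\Big(\sum_l\epsilon_lu_l\Big)^{\otimes j}\Big\rangle\Big].$$
For unit vectors $u_l\in\operatorname{span}\{g_i,\dots,g_n\}$, it follows that
$$|F(u_1,\dots,u_j)|\le\frac{j^j}{j!}\,c\sqrt{d_i}\le e^jc\sqrt{d_i}.\tag{11}$$

For $P=I$, fix $j-1$ indices. By (11), the remaining entries have squared sum at most $e^{2j}c^2$. Summing over the $n^{j-1}$ choices proves the second claim.

In general, $P^{[j]}$ is diagonal with entries $d_{i_1}+\dots+d_{i_j}\ge d_{\min_l i_l}$. By symmetry, we may place a largest index last, at the cost of a factor $j$. For $j\ge2$, a smallest index then occurs among the first $j-1$. Therefore
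$$F^\top(P^{[j]})^{-1}F\le j\sum_{i_1,\dots,i_{j-1}}\frac1{d_{\min_{l<j}i_l}}\ \sum_{i_j\ge\max_{l<j}i_l}F_{i_1\cdots i_j}^2.$$
The inner sum equals $F(g_{i_1},\dots,g_{i_{j-1}},u)^2$ for a unit vector $u$ in the span of the allowed $g_{i_j}$. By (11), it is at most $e^{2j}c^2d_{\min_{l<j}i_l}$. This proves the first claim. ∎

**Lemma 3** (Ben-Tal and Nemirovski [7]). Let $Z$ be symmetric, and suppose that
$$\zeta^\top Z\zeta+\pi\sum_l|a_l^\top\zeta|\,|b_l^\top\zeta|<0\qquad\text{for all }\zeta\ne0.$$
Then $Z+\sum_l(\gamma_la_la_l^\top+\gamma_l^{-1}b_lb_l^\top)\prec0$ for some $\gamma_l>0$.

*Proof.* Otherwise, the convex set of matrices $Z+\sum_l(\gamma_la_la_l^\top+\gamma_l'b_lb_l^\top)$, with $\gamma_l>0$ and $\gamma_l'\ge1/\gamma_l$, misses the negative definite cone. Separation gives a nonzero $Q\succeq0$ with
$$\operatorname{trace}(QZ)+2\sum_l\sqrt{(a_l^\top Qa_l)(b_l^\top Qb_l)}\ge0.$$
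Standard Gaussian variables with correlation $c$ satisfy
$$\mathbb E|g_1g_2|=\frac2\pi\big(\sqrt{1-c^2}+c\arcsin c\big)\ge\frac2\pi.$$
For a centered Gaussian $\zeta$ with covariance $Q$, the left side of the hypothesis therefore has nonnegative expectation. It is negative almost surely, which is a contradiction. ∎
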